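# Bayesian Uncertainty Directed Designs with Many Arms: A Sharp Threshold for Randomization and the Optimal Information Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian uncertainty directed (BUD) design assigns patients with probabilities proportional to a power $h$ of the one-step information gain. We compare these designs with backward induction in trials that classify $K$ treatments as better or worse than a shared control, using on average $m$ patients per treatment. Outcomes are binary, the experimental response rates are a priori i.i.d. with a continuous positive density, and the control rate is bounded away from 0 and 1. We let $K\to\infty$ and then $m\to\infty$. When the control rate is known, it suffices that $m\to\infty$ and $m/K\to0$.

For an uncertainty function of order $\beta$, such as the asymmetric entropy $p-p^\beta$ with $\beta\ge2$, put $\kappa=\beta h/(h+1)$. The expected fraction of misclassified treatments has order $1/m$, $(\log m)/m$ or $m^{-2/\kappa}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. A randomized design can therefore have the optimal rate while its myopic limit is polynomially worse than balanced randomization. For every smooth loss we also find the asymptotic risk of backward induction, and show that exactly one BUD design in our class attains it. This design is myopic for a transformed information measure, which is never the loss itself and does not depend on the priors, on $K$ or on the sample size.

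**Keywords:** Multi-arm clinical trials, Response-adaptive designs, Decision theory, Optimal stopping, Thresholding bandits.

## 1 Introduction

We study how closely myopic information-driven designs approach the Bayes optimal design when the aim is to decide which of many treatments improve on a control. Ventz, Cellamare, Bacallado and Trippa [1] introduced BUD designs as a tractable substitute for backward induction (BI). The investigator chooses an information measure that expresses the aim of the trial, and arms are randomized according to their expected one-step gains raised to a power $h$. In simulations with few arms, these designs performed comparably to BI when the information measure was also the utility.

This proposal rests on two natural premises. The first is that the measure driving the design should be the one used to evaluate it. The second is that randomization is a practical requirement, met at some cost in information. We show that both fail in large screening trials with binary outcomes, and we determine what replaces them.

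The asymptotic theory of BUD designs in [1, 2] concerns allocation proportions, for a fixed number of arms and sums of posterior variances. It does not cover the testing measures of [1, Sections 4 and 5], in which the shared control couples the arms, and it does not compare risks with BI.

With a known control rate, our problem is a thresholding bandit. Xie and Frazier [3] reduce Bayesian versions with sampling costs or a geometric horizon to single-arm problems. Chen, Lin and Zhou [4] observe that the myopic rule for 0–1 loss can be inconsistent, and propose an optimistic variant. Tao et al. [5] and Ouhamma et al. [6] analyze index rules that match oracle bounds up to constant factors in the sample size. Their indices resemble the gain in Shannon entropy, and we do not regard the order $1/m$ as new.

For a single arm, the relevant limit is the problem of testing the sign of a Brownian drift [7, 8, 9]. Lai [10] used it to construct asymptotically Bayes sequential tests in exponential families. We borrow this approximation, together with the index of Gittins [11] and the relaxation of Whittle [12].

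There are two main results, both for a constant exponent $h$ and the large-trial limits of Section 2.1.

- Theorem 1 gives the order of the misclassification risk of a BUD design. It has a sharp threshold, determined by $h$ and by the curvature of the information measure near certainty.
- Theorem 2 gives the risk of BI for smooth losses, including the constant, and identifies the unique BUD design in our class that attains it.

Section 2 describes the setting. Sections 3 and 4 present the two theorems, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Uncertainty Directed Designs for Screening Trials

We specify a design in three steps. Throughout, $q=\min(p,1-p)$, and $c,C$ denote positive constants.

**Step (1) – Model.** There are $T$ patients with binary outcomes, a control arm $a=0$ and experimental arms $a=1,\dots,K$. The response rates $\theta_1,\dots,\theta_K$ are i.i.d. with a density $f$ that is continuous and positive on $[0,1]$. The control rate $\theta_0$ is independent of them. Its prior is any distribution on a compact interval $I\subset(0,1)$, and a point mass represents a known control rate. With $\Sigma_t$ the data on the first $t$ patients, let
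$$p_{a,t}=P(\theta_a>\theta_0\mid\Sigma_t).$$

**Step (2) – Information metric.** We use $u(\Sigma_t)=-\sum_{a=1}^K H(p_{a,t})$. An *uncertainty function of order at most* $\beta\ge1$ is a continuous function $H$ on $[0,1]$ that vanishes at 0 and 1, is $C^2$ on $(0,1)$, and satisfies
$$c\,q^{\beta-2}\le -H''(p)\le C q^{-3/2}.$$
It has *order* $\beta$ if, in addition, $-H''(p)\le Cq^{\beta-2}$ near at least one endpoint. Shannon entropy has order 1, and the variance $p(1-p)$ has order 2. The asymmetric entropy $p-p^\beta$ has order $\beta$ for $\beta\ge2$.

**Step (3) – Randomization.** Let $\Delta_t(a)$ be the expected increase of $u$ if patient $t+1$ receives arm $a$. For $0<h<\infty$, the design $d(H,h)$ chooses $a\in\{0,\dots,K\}$ with probability proportional to $\Delta_t(a)^h$. The myopic design $d(H,\infty)$ chooses a maximizer of $\Delta_t$. Define
$$\kappa=\frac{\beta h}{h+1},\qquad\text{with }\kappa=\beta\text{ when }h=\infty .$$

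Designs are evaluated with a *loss* $\ell$. This is a continuous concave function on $[0,1]$, positive on $(0,1)$, with $\ell(p)\le Cq\log(1/q)$. We call it *smooth* if it is $C^2$ on $(0,1)$ and $-\ell''\le C/q$. The three examples above are smooth losses. The risk of a design $d$ and the risk of BI are
$$R(d)=\frac1K\sum_{a=1}^K E\,\ell(p_{a,T}),\qquad R^\star=\inf_d R(d),$$
where the infimum is over all adaptive designs with $T$ patients. For $\ell(p)=q$, the risk is the expected fraction of misclassified treatments. Every Lipschitz loss lies between two positive multiples of $q$.

### 2.1 Large-Trial Limits

Our results hold in each of two regimes.

- **(R1)** The control prior is arbitrary on $I$ and $T=\lfloor mK\rfloor$. First $K\to\infty$, and then $m\to\infty$. Statements apply to both the lower and the upper limit in $K$.
- **(R2)** The control rate is known, $m=T/K\to\infty$ and $m/K\to0$.

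The priors enter the limiting constants only through
$$J=E\big[f(\theta_0)^2\,\theta_0(1-\theta_0)\big].$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $W$ be a standard Brownian motion. Under $P_\mu$ put $Z_t=(\mu t+W_t)/\sqrt t$, and write $\mathsf E=\int_{\mathbb R}E_\mu\,d\mu$. For a concave $C^2$ function $G$ on $(0,1)$ define
$$r_G(z)=-\tfrac12G''(\Phi(z))\,\varphi(z)^2 .$$
The rescaled sample size of one arm will converge to
$$\zeta(H,h)=\inf\Big\{t>0:\int_0^t\Big(\frac{v}{r_H(Z_v)}\Big)^hdv>1\Big\},\qquad \zeta(H,\infty)=\inf\{t>0:t\ge r_H(Z_t)\}.$$
These stopping times are bounded because $r_H$ is bounded. They are positive by the law of the iterated logarithm, since $r_H(z)\ge ce^{-Cz^2}$. With $\zeta=\zeta(H,h)$, set
$$A=\mathsf E\,\zeta,\qquad B=\mathsf E\,\ell(\Phi(Z_\zeta)),\qquad \Lambda(H,h)=AB .$$

## 3 The Risk of BUD Designs

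**Theorem 1.** *In either regime (R1) or (R2), for fixed $h\in(0,\infty]$, the following hold.*

*(i) If $H$ has order at most $\beta$ and $\kappa<2$, then for every loss*
$$m\,R(d(H,h))\to J\Lambda(H,h)\in(0,\infty).$$

*(ii) If $H$ has order $\beta$ and the loss is Lipschitz, then*
$$R(d(H,h))\asymp\frac{\log m}{m}\quad\text{if }\kappa=2,\qquad R(d(H,h))\asymp m^{-2/\kappa}\quad\text{if }\kappa>2 .$$

*(iii) Every design whose assignments ignore the outcomes has risk at least $cm^{-1/2}$. For Lipschitz losses, balanced randomization attains this order.*

The threshold has a simple interpretation. An arm with treatment effect of size $x$ is effectively set aside when its posterior error probability falls to about $(mx)^{-2/\kappa}$. The risk therefore behaves like
$$\int_0^1\min\{1,(mx)^{-2/\kappa}\}\,dx .$$
For $\kappa<2$, most errors involve effects of order $1/m$. For $\kappa>2$, most errors involve substantial effects, in arms abandoned after misleading early outcomes.

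**Example 1.** For the misclassification loss, the measures used in [1] behave as follows.

| $H$ | Risk has order $1/m$ exactly when | Order of the myopic risk |
|---|---|---|
| Shannon entropy | $0<h\le\infty$ | $1/m$ |
| $p(1-p)$ | $0<h<\infty$ | $(\log m)/m$ |
| $p-p^6$ | $0<h<1/2$ | $m^{-1/3}$ |

The exponent 6 is the one chosen for the biomarker simulations in [1]. With this exponent and any $h>2$, the design is polynomially worse than balanced randomization. This remains true when it is evaluated by its own measure, $\ell(p)=p-p^6$.

## 4 The Optimal Information Measure

Let $\ell$ be a smooth loss. In logarithmic time, the predictive law of the standardized treatment effect is that of
$$U_u=e^{u/2}\Big(z+\int_0^ue^{-v/2}\,dW_v\Big).$$
Define the index
$$g(z)=\sup_\eta\frac{E\int_0^\eta r_\ell(U_u)\,du}{E(e^\eta-1)},\tag{1}$$
where $\eta$ ranges over bounded stopping times with $E\eta>0$. Let $H_\ell$ be the solution of
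$$-H_\ell''(\Phi(z))=\frac{2g(z)}{\varphi(z)^2},\qquad H_\ell(0)=H_\ell(1)=0 .$$
Thus $r_{H_\ell}=g$. The immediate gain in $H_\ell$ equals the best gain per patient in $\ell$ over all sequential continuations.

**Theorem 2.** *Let $\ell$ be a smooth loss. Then $H_\ell$ is an uncertainty function of order at most $\beta$ for every $\beta>1$. Put $\Lambda^\star=\Lambda(H_\ell,\infty)$. In either regime (R1) or (R2), the following hold.*

*(i) $mR^\star\to J\Lambda^\star$, and consequently $R(d(H_\ell,\infty))/R^\star\to1$. Moreover, $\Lambda(H_\ell,h)\to\Lambda^\star$ as $h\to\infty$.*

*(ii) Let $H$ be any uncertainty function and $h\in(0,\infty]$. Unless $h=\infty$ and $H$ is a multiple of $H_\ell$,*
$$\liminf R(d(H,h))/R^\star>1 .$$

*(iii) $H_\ell$ is not a multiple of $\ell$.*

A one-step rule therefore loses nothing to first order, provided it is driven by $H_\ell$. This function depends on the loss alone. Randomized versions come arbitrarily close to BI. In contrast, if $\ell$ is itself an uncertainty function, the design $d(\ell,h)$ is asymptotically suboptimal for every $h$.

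**Remark 1.** The misclassification loss is not smooth. Rounding its corner gives smooth losses with $(1-\varepsilon)q\le\ell_\varepsilon\le q$. By Theorems 1 and 2, the designs $d(H_{\ell_\varepsilon},h)$ with small $\varepsilon$ and large finite $h$ asymptotically misclassify at most $1+\varepsilon'$ times as many treatments as BI, in expectation, for any prescribed $\varepsilon'>0$.

**Remark 2.** The rate $1/m$ cannot extend to $m/K\to\infty$. Even with $T$ patients on every arm, the risk is at least $cT^{-1/2}$, which is then much larger than $1/m$.

## 5 Discussion

In large screening trials, the function used to allocate patients should be distinguished from the function used to judge the result. Shannon entropy gives the optimal rate for every $h$, and the transform $H_\ell$ gives the optimal constant. Measures of order $\beta\ge2$ have the optimal rate only with enough randomization, namely $h<\infty$ and $h(\beta-2)<2$.

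These are asymptotic statements about Bayes risk. They do not contradict the power comparisons with four experimental arms in [1], and they do not say how large a trial must be for the limits to be accurate. We have not evaluated $g$ or $\Lambda^\star$ numerically. Time-varying exponents, and the joint limit (R2) with an unknown control rate, are not covered.

## Appendix: Proofs

### A.1 Posterior estimates for one arm

Fix a known control rate $b\in I$ and let $\sigma^2=b(1-b)$. Constants may change from line to line and may depend on $f,I,H,h,\ell$, but not on $b$.

Consider one arm with rate $\theta\sim f$ and outcomes $X_1,X_2,\dots$. Write $P_\theta$ for probability given $\theta$, and $E_n$ for expectation given the first $n$ outcomes. Put $S_n=\sum_{i\le n}X_i$ and $z_n=(S_n-nb)/(\sigma\sqrt n)$, with $z_0=0$. Define
$$\bar\theta_n=E_n\theta,\qquad p_n=E_n1\{\theta>b\},\qquad q_n=\min(p_n,1-p_n),\qquad \delta_n=E_n|\theta-b| .$$
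Let $\chi_n$ be the posterior covariance of $\theta$ and $1\{\theta>b\}$. Bayes' formula gives
$$p_{n+1}-p_n=\frac{\chi_n\,(X_{n+1}-\bar\theta_n)}{\bar\theta_n(1-\bar\theta_n)} .\tag{2}$$
The information gain is $D_n=H(p_n)-E_nH(p_{n+1})$.

For a differentiable concave $G$, let $\mathcal B_G(y,p)=G(p)+G'(p)(y-p)-G(y)\ge0$. Since $p_n$ is a martingale, the expected one-step decrease of $G(p_n)$ is $E_n\mathcal B_G(p_{n+1},p_n)$.

**Lemma 1.**

*(a) $q_n\delta_n\le\chi_n\le Cq_n\delta_n$.*

*(b) $ce^{-Cz_n^2}\le q_n\le Ce^{-cz_n^2}$, and the upper bound holds for $p_n$ when $z_n\le0$. Also $ce^{-Cz_n^2}\le(n+1)\delta_n^2\le C(1+z_n^2)$.*

*(c) If $G$ is concave and $-G''\ge w$ within distance $q_n/2$ of $p_n$, its expected decrease is at least $wq_n^2\delta_n^2/16$. Furthermore,*
$$cq_n^\beta\delta_n^2\le D_n\le \frac{Ce^{-cz_n^2}}{n+1}.$$

*(d) If $n\to\infty$ and $z_n\to z$, the posterior of $\sqrt n(\theta-b)/\sigma$ converges to $N(z,1)$. Moreover, $p_n\to\Phi(z)$ and $nD_n\to r_H(z)$.*

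*Proof.* The posterior density is within constant factors of the $\mathrm{Beta}(S_n+1,n-S_n+1)$ density, and
$$\chi_n=(1-p_n)E_n(\theta-b)_++p_nE_n(\theta-b)_- .$$
It therefore suffices to prove (a) and (b) for this beta law.

(a) The lower bound is immediate from the display. For the upper bound, suppose by symmetry that the median $\theta^\circ$ is at most $b$. A log-concave law has decreasing mean residual life, so
$$E_n[\theta-b\mid\theta>b]\le E_n[\theta-\theta^\circ\mid\theta>\theta^\circ]\le2E_n|\theta-\theta^\circ|\le2\delta_n .$$
Hence $\chi_n\le3q_n\delta_n$.

(b) The upper bounds follow from the identity $p_n=P(\mathrm{Bin}(n+1,b)\le S_n)$, Hoeffding's inequality and the beta moments. With $\bar X=S_n/n$, the beta density at $x$ is
$$(n+1)\,P(\mathrm{Bin}(n,\bar X)=S_n)\,e^{-n\,\mathrm{kl}(\bar X,x)},\tag{3}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. The modal probability in (3) is at least $c/\sqrt{n+1}$, and $\mathrm{kl}(y,x)\le(y-x)^2/(x(1-x))$. So the density is at least $c\sqrt{n+1}\,e^{-Cz_n^2}$ for $|x-b|\le c/\sqrt{n+1}$. This gives both lower bounds.

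(c) By (2) and (a), the likelier outcome moves $p_n$ by at least $q_n\delta_n$. On that outcome $\mathcal B_G\ge w(q_n\delta_n/2)^2/2$. This proves the first claim and the lower bound on $D_n$.

Integrating the bound on $H''$ gives $H\le Cq^{1/2}$ and $|H'|\le Cq^{-1/2}$. Treating $|y-p|\le q/2$ and $|y-p|>q/2$ separately, we obtain
$$\mathcal B_H(y,p)\le Cq^{-3/2}(y-p)^2 .\tag{4}$$
Thus $D_n\le Cq_n^{1/2}\delta_n^2/(\bar\theta_n(1-\bar\theta_n))$. Either $\bar X$ lies in a fixed compact subset of $(0,1)$, or $z_n^2\ge cn$. In both cases $\bar\theta_n(1-\bar\theta_n)\ge c/(1+z_n^2)$. Now apply (b).

(d) Expand (3) around $\bar X$ and use the continuity of $f$. Pinsker's inequality supplies a Gaussian dominating function, so first moments also converge. Hence $\sqrt n\chi_n\to\sigma\varphi(z)$ and $\bar\theta_n\to b$. The last claim follows from (2) and Taylor's formula. ∎

Since $P(S_n=j)\asymp1/(n+1)$ and $cq\le\ell\le Cq\log(1/q)$, part (b) gives
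$$E\,\ell(p_n)\asymp(n+1)^{-1/2}.\tag{5}$$

### A.2 Sample size and risk for one arm

Let $\xi_0,\xi_1,\dots$ be i.i.d. standard exponential variables, independent of everything else. For a level $L>0$ define
$$\tau_L=\min\Big\{n:\sum_{j=0}^n\xi_jD_j^{-h}>L^{h+1}\Big\}\quad(h<\infty),\qquad\tau_L=\min\{n:D_n<1/L\}\quad(h=\infty).$$
Put $\rho(L)=E\,\ell(p_{\tau_L})$. This function is non-increasing, because $\ell(p_n)$ is a bounded supermartingale. We parametrize $\theta=b+\sigma\mu/\sqrt L$.

**Lemma 2.** *For all $t,L>0$,*
$$P_\theta(\tau_L>Lt)\le\min\{1,Ct^{-1}e^{-ct\mu^2}\},\tag{6}$$
*with constants uniform over $h\ge1$. Consequently $E\tau_L\le CL^{1/2}$ and $E\tau_L^{5/4}\le CL^{3/4}$.*

*Proof.* Lemma 1(c) and Hoeffding's inequality give, for fixed $\alpha\in(0,1]$,
$$E_\theta D_j^\alpha\le C(j+1)^{-\alpha}e^{-cj(\theta-b)^2},$$
with constants uniform over $\alpha\ge1/2$. We claim that
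$$P_\theta(\tau_L>n)\le CL(n+1)^{-1}e^{-cn(\theta-b)^2}.$$
For $h=\infty$, this is Markov's inequality for $D_n$.

For finite $h$, let $\epsilon=1/(h+1)$. On $\{\tau_L>n\}$, the average of $\xi_jD_j^{-h}$ over $n/2\le j\le n$ is at most $2L^{h+1}/(n+1)$. By convexity of $x^{-\epsilon}$, the average of $\xi_j^{-\epsilon}D_j^{1-\epsilon}$ is then at least $((n+1)/2)^\epsilon/L$. Since $E\xi_j^{-\epsilon}=\Gamma(1-\epsilon)$, Markov's inequality proves the claim.

Taking $n=\lfloor Lt\rfloor$ gives (6). The integral of its right side over $\mu$ is at most $C\min(t^{-3/4},t^{-3/2})$. The moment bounds follow because $d\theta=\sigma L^{-1/2}d\mu$. ∎

For $x\le1$ and $y\le1/2$, let $Q_{x,y}$ be the set of states with $x/2<\delta_n\le x$ and $y/2<q_n\le y$.

**Lemma 3.** *If $H$ has order at most $\beta$, then*
$$\frac1L\int_L^{2L}P(\text{the state at }\tau_{L'}\text{ lies in }Q_{x,y})\,dL'\le Cx\min\Big\{1,\frac1{Lx^2y^\kappa}\Big\}.$$

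*Proof.* At the first visit to $Q_{x,y}$, Markov's inequality gives posterior probability at least $1/2$ to $\{|\theta-b|\le2x\}$. So the probability of ever visiting $Q_{x,y}$ is at most $Cx$.

If $h=\infty$, stopping in $Q_{x,y}$ forces $Lx^2y^\beta\le C$ by Lemma 1(c), and the result follows.

Let $h<\infty$. Take the concave $C^1$ function $G$ that vanishes at 0 and 1, with $-G''=y^{-2}$ where $q\le2y$ and $G''=0$ elsewhere. Then $0\le G\le C$. By Lemma 1(c), each visit to $Q_{x,y}$ decreases $G(p_n)$ by at least $cx^2$ in conditional expectation. Summing from the first visit, the expected number of visits is at most $Cx\cdot x^{-2}$.

On the clock $s=L'^{\,h+1}$, a visit lasts $\xi_nD_n^{-h}$, which has conditional mean at most $C(x^2y^\beta)^{-h}$. The expected clock time in $Q_{x,y}$ is therefore at most $Cx(x^2y^\kappa)^{-(h+1)}$. Since $ds\ge L^h\,dL'$ on $[L,2L]$, the left side of the lemma is at most $Cx(Lx^2y^\kappa)^{-(h+1)}$. Combine this with the bound $Cx$. ∎

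For $L\ge1$, let $\psi(L)$ equal $L^{-1/2}$, $L^{-1/2}\log(2L)$ or $L^{-1/\kappa}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. We claim that
$$\rho(L)\le C\psi(L)\qquad\text{if }\kappa<2\text{ or }\ell\text{ is Lipschitz}.\tag{7}$$
To see this, bound $\rho(2L)$ by the average of $\rho$ over $[L,2L]$, and sum Lemma 3 over dyadic $x$ and $y$, weighted by the loss.

- If $\kappa<2$, fix $\alpha\in(1/2,\min(1,1/\kappa))$. Using $\min(1,w)\le w^\alpha$ and the weight $y\log(1/y)$, the sum over $y$ is at most $Cx\min\{1,(Lx^2)^{-\alpha}\}$.
- If $\kappa\ge2$ and $\ell$ is Lipschitz, the weight is $y$ and the sum is at most $Cx\min\{1,(Lx^2)^{-1/\kappa}\}$.

Summing over $x$ proves (7). For $\kappa<2$ and $M\ge1$, the same sum gives
$$\frac1L\int_L^{2L}E\big[\ell(p_{\tau_{L'}});\ \delta_{\tau_{L'}}>M/\sqrt L\big]\,dL'\le CM^{1-2\alpha}L^{-1/2}.\tag{8}$$

Next we record a scaling relation. Under $P_\mu$, the process $(Z_{\lambda t})$ has the law of $Z$ under $P_{\mu\sqrt\lambda}$. Hence replacing $H$ by $\lambda^{1+1/h}H$, where $1/\infty=0$, acts as
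$$(A,B)\mapsto(\lambda^{1/2}A,\ \lambda^{-1/2}B).\tag{9}$$
It leaves the design and $\Lambda$ unchanged.

**Lemma 4.** *As $L\to\infty$, we have $L^{-1/2}E\tau_L\to\sigma f(b)A\in(0,\infty)$ and $\liminf\sqrt L\rho(L)\ge\sigma f(b)B$. If $\kappa<2$, then $\sqrt L\rho(L)\to\sigma f(b)B\in(0,\infty)$.*

*Proof.* We first show that, for almost every fixed $\mu$,
$$(\tau_L/L,\ p_{\tau_L})\Rightarrow(\zeta,\ \Phi(Z_\zeta)).\tag{10}$$
By Donsker's theorem and Lemma 1(d), the pair $(p_{\lfloor Lt\rfloor},LD_{\lfloor Lt\rfloor})$ converges in law to $(\Phi(Z_t),r_H(Z_t)/t)$, locally uniformly on $(0,\infty)$.

To control small times, note that $D_n\ge ce^{-Cz_n^2}/(n+1)$ by Lemma 1. For large $j$, Hoeffding's maximal inequality bounds by $Ce^{-c\sqrt j}$ the probability that $z_n^2>\sqrt j$ for some $n\in(2^{-j-1}L,2^{-j}L]$. These bounds are summable, and $2^{-j}e^{C\sqrt j}\to0$. So $\max_{n\le\varepsilon L}(LD_n)^{-1}\to0$ in probability as $L\to\infty$ and then $\varepsilon\to0$.

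For finite $h$, the law of large numbers for the $\xi_j$ now gives, jointly with the convergence above,
$$\frac1L\sum_{j\le Lt}\xi_j(LD_j)^{-h}\Rightarrow\int_0^t\Big(\frac v{r_H(Z_v)}\Big)^hdv .$$
The limit is continuous and strictly increasing, which proves (10).

For $h=\infty$, (10) follows once we know that $\zeta(\lambda H,\infty)\downarrow\zeta$ as $\lambda\downarrow1$. Under $\mathsf E$, the variable $Z_t$ has distribution $t^{-1/2}dz$, so $A\le2\int\sqrt{r_H}\,dz<\infty$. By (9), $\mathsf E\,\zeta(\lambda H,\infty)\downarrow A$. The required convergence thus holds $P_\mu$-a.s. for almost every $\mu$.

The first two assertions follow from (10), by dominated convergence using (6) and by Fatou's lemma.

Suppose $\kappa<2$. Then $B<\infty$ by (7). If $\delta_n\le M/\sqrt L$, the posterior probability of $|\theta-b|>M^2/\sqrt L$ is at most $1/M$. Together with (7) and (8), this shows that such $\theta$ contribute at most
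$$C\varepsilon^{-1}(M^{1-2\alpha}+M^{-1})L^{-1/2}$$
to the average of $\rho$ over $[L,(1+\varepsilon)L]$, for $0<\varepsilon<1$. By (10) and bounded convergence, the remaining $\theta$ contribute at most $(\sigma f(b)B+o(1))L^{-1/2}$. The average is at least $\rho((1+\varepsilon)L)$. Let $L\to\infty$, $M\to\infty$ and $\varepsilon\to0$, in that order. ∎

**Lemma 5.** *If $H$ has order $\beta$ and $\kappa\ge2$, then $\rho(L)\ge c\psi(L)$ for large $L$.*

*Proof.* By symmetry, assume $-H''(p)\le Cp^{\beta-2}$ near 0. Fix a small constant $x_0$ and a large constant $M$. For $x\in[L^{-1/4},x_0]$ put
$$\theta=b-x,\qquad y=(MLx^2)^{-1/\kappa},\qquad k=\lceil x^{-2}\rceil .$$
We work under $P_\theta$ with $L$ large, so that $\log(1/y)\asymp\log L$. Until the last display, constants do not depend on $M$. Let $\nu$ be the first $n$ with $q_n\le y$.

By Hoeffding's maximal inequality on dyadic blocks, with probability at least $0.9$,
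$$|S_n-n\theta|\le C\sqrt{n\log\log L}\qquad\text{for all }n\le L.$$
On this event, Lemma 1(b) gives $\nu\asymp x^{-2}\log L$, so $\nu+k\le L$. For $\nu-1\le n\le\nu+k$, it also gives
$$\delta_n\le Cx\qquad\text{and}\qquad p_n\le1/2 .\tag{11}$$

Consider any index at which (11) holds. By (2) and Lemma 1(a),
$$p_{n+1}/p_n=1+w_n(X_{n+1}-\bar\theta_n),$$
where $w_n$ is known at time $n$ and $0\le w_n\le Cx\le1/2$. Since $|\theta-\bar\theta_n|\le Cx$, the increment of $\log p_n$ has conditional mean and variance $O(x^2)$.

In particular, $y/2\le p_\nu\le y$ on our event. Apply Kolmogorov's inequality to the centered increments at those $n\in[\nu,\nu+k)$ where (11) holds. With overall probability at least $0.8$, we obtain (11) together with
$$y/C\le p_n\le Cy\qquad\text{for }\nu\le n\le\nu+k .$$
Taylor's formula then gives $D_n\le Cy^\beta x^2$ throughout this range.

If $h=\infty$, then $D_\nu\le C/(ML)<1/L$ for large $M$. If $h<\infty$, then $\sum_{n=\nu}^{\nu+k-1}\xi_n\ge k/2$ with probability at least $0.9$, and in that case
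$$\sum_{n=\nu}^{\nu+k-1}\xi_nD_n^{-h}\ge c(x^2y^\kappa)^{-(h+1)}=c(ML)^{h+1}>L^{h+1}.$$
In both cases, with probability at least $0.7$, we have $\tau_L\le\nu+k$ and $q_{\tau_L}\ge y/C$. Therefore
$$\rho(L)\ge c\int_{L^{-1/4}}^{x_0}(Lx^2)^{-1/\kappa}\,dx\ge c\psi(L).\qquad∎$$

### A.3 From one arm to the trial

Give each arm its own infinite outcome sequence and its own exponential variables $\xi_{a,n}$, and let the design continue beyond $T$.

For finite $h$ we use the exponential embedding familiar from urn models [13]. An arm with $n$ patients receives its next patient when the integral of $\Delta(a)^h$ since its last patient reaches $\xi_{a,n}$. By lack of memory, the sequence of assignments follows $d(H,h)$. Let $N_a(L)$ be the sample size of arm $a$ at time $L^{h+1}$.

For $h=\infty$, let $N_a(L)$ be the sample size at the first stage when all gains are below $1/L$.

Let $N_a$ be the sample size after $T$ patients. Given $\theta_0=b$, let $\tau_{a,L}$ be the stopping time of Section A.2 for arm $a\ge1$. These times are conditionally i.i.d. If $\theta_0$ is known, then $\Delta(0)=0$ and $N_a(L)=\tau_{a,L}$.

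We use optional stopping in the following form. Given $\theta_0=b$, add to the initial $\sigma$-field of arm $a$ the outcomes of all other arms and all auxiliary randomness. This does not change the posterior of $\theta_a$. For any design, $N_a$ is then a stopping time, as is $\tau_{a,L}$, and $\ell(p_n)$ remains a bounded supermartingale.

**Lemma 6 (shared control).** *For almost every $b$ there is a countable set of levels outside which the following holds. If $E\tau_{L_1}<m<E\tau_{L_2}$ and $T=\lfloor mK\rfloor$, then all limit points as $K\to\infty$ of*
$$K^{-1}\sum_{a=1}^KE[\ell(p_{a,T})\mid\theta_0=b]$$
*lie in $[\rho(L_2),\rho(L_1)]$.*

*Proof.* Condition on $\theta_0=b$, and exclude the levels for which $1/L$ is a possible value of some $D_n$. We claim that
$$\max_{a\ge1}P(N_a(L)\ne\tau_{a,L})\to0,\qquad \frac1K\sum_{a=0}^KN_a(L)\to E\tau_L\ \text{ in probability}.\tag{12}$$
This is immediate when $\theta_0$ is known, so assume its prior is non-degenerate. Let $\pi_j$ be its posterior after $j$ control outcomes, with variance $v_j$. By Doob's consistency theorem, $\pi_j$ converges a.s. to the point mass at $b$, for almost every $b$.

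*The control is learned first.* Fix $M$. The posterior $\pi_j$ is non-degenerate, the prior distribution function of $\theta_a$ is strictly increasing, and $H$ is strictly concave. So while the control has fewer than $M$ patients, each arm without patients contributes at least some $c_M>0$ to $\Delta(0)$. Experimental gains are at most $\max H$.

If $h=\infty$, the first $M$ patients therefore receive the control once $K$ is large. If $h<\infty$, the experimental sample sizes are dominated by independent Poisson processes of rate $(\max H)^h$. With probability tending to one, half of the arms remain empty for a fixed positive time. Hence the control reaches $M$ patients in time $o_P(1)$.

*The experimental arms decouple.* In each state $(n,S_n)$, the gain of an experimental arm is a continuous function of the control posterior. For any finite set of states and large $M$, these gains are thus uniformly close to $D_n$ for all $j\ge M$, with probability close to one.

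For finite $h$, each assignment time of an arm therefore converges in probability to its value with known control. That value has a continuous distribution, which proves the first part of (12). Poisson domination gives $E|N_a(L)-\tau_{a,L}|\to0$.

For $h=\infty$, Lemma 1(c) gives an $n_L$ with $D_{n_L}<1/L$ in every state. With probability tending to one, in all states with $n\le n_L$ the actual gain and $D_n$ fall on the same side of $1/L$, once the first $M$ patients have been treated. An arm is sampled before the stopping stage only when its gain is at least $1/L$. So no arm exceeds $\tau_{a,L}$ before that stage, and every arm has exactly $\tau_{a,L}$ patients when it is reached. The next step shows that it is reached.

*The control uses $o_P(K)$ patients.* Suppose arm $a$ has $n$ patients and the control has $j$. The posterior survival function of $\theta_a$ is $C(n+1)$-Lipschitz. Under $\pi_j$, its value at $\theta_0$ therefore has covariance with $\theta_0$ at most $C(n+1)v_j$ in absolute value. As in (2), a control outcome changes $p_{a,t}$ by at most $C(n+1)v_j$. Lemma 1(b) gives $\min(p_{a,t},1-p_{a,t})\ge ce^{-Cn}$. By (4), up to level $L$,
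$$\Delta(0)\le v_j^2\,Y,\qquad Y=\sum_{a\ge1}C^{N_a(L)+1}=O_P(K).$$

The increments of the posterior mean of $\theta_0$ have conditional variance at least $v_j^2$. Hence $\sum_jv_j^2<\infty$ a.s., for almost every $b$. For any $\lambda>0$ and $M$, the number of control assignments made while $\Delta(0)\ge\lambda$ is at most
$$M+\lambda^{-1}Y\sum_{j\ge M}v_j^2 .$$
Since $M$ is arbitrary, that number is $o_P(K)$. For $h=\infty$ take $\lambda=1/L$. For finite $h$ take $\lambda=1$, and note that the remaining control assignments have expected number at most $L^{h+1}$. The law of large numbers now completes the proof of (12).

*Conclusion.* By (12), $\tau_{a,L_1}\le N_a\le\tau_{a,L_2}$ with probability tending to one, uniformly in $a\ge1$. In particular, the $N_a$ are tight. Since the control posterior concentrates at $b$, the difference between $p_{a,T}$ and the known-control probability $p_{N_a}$ tends to zero in probability. Optional stopping gives
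$$\rho(L_2)-o(1)\le E\,\ell(p_{N_a})\le\rho(L_1)+o(1),$$
and $\ell$ is uniformly continuous. ∎

**Lemma 7 (joint limit).** *In regime (R2), fix $\varepsilon\in(0,1/2)$ and take levels with $E\tau_{L_1}\sim(1-2\varepsilon)m$ and $E\tau_{L_2}\sim(1+\varepsilon)m$. Then $R\ge(1-o(1))\rho(L_2)$. If (7) applies, then also $R\le\rho(L_1)+o(\psi(L_1))$.*

*Proof.* By Lemma 4, $L_1\asymp L_2\asymp m^2$. Fix $a$ and put $Y_L=\sum_{a'\ne a}\tau_{a',L}$, the sum being over experimental arms. This variable is independent of arm $a$. The design passes through the allocation $(\tau_{a',L})_{a'}$, so
$$Y_L\ge T\ \Rightarrow\ N_a\le\tau_{a,L},\qquad Y_L\le(1-\varepsilon)T\ \Rightarrow\ N_a\ge\min(\tau_{a,L},\varepsilon T).\tag{13}$$

For independent centered variables and $1\le s\le2$, the $s$-th absolute moment of the sum is at most twice the sum of the $s$-th absolute moments [14]. With Lemma 2, and constants now depending on $\varepsilon$, this gives
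$$P(|Y_L-EY_L|>\varepsilon T/2)\le \frac{CKL^{3/4}}{T^{5/4}}=C\Big(\frac L{m^2}\Big)^{3/4}\Big(\frac mK\Big)^{1/4}.$$
Thus $P(Y_{L_2}\ge T)\to1$. The lower bound follows from (13) and optional stopping.

For the upper bound, let $j^\star$ be the first $j\ge0$ with $Y_{4^{-j}L_1}\le(1-\varepsilon)T$. Then $P(j^\star>j)\le C2^{-3j/2}(m/K)^{1/4}$. By (7) and the boundedness of $\ell$, we have $\rho(4^{-j}L_1)\le C2^j\psi(L_1)$ for all $j$. Now (13), optional stopping and (5) give
$$E\,\ell(p_{N_a})\le E\rho(4^{-j^\star}L_1)+CT^{-1/2}\le\rho(L_1)+C(m/K)^{1/4}\psi(L_1)+CT^{-1/2}.$$
Finally, $T^{-1/2}=o(1/m)$ and $\psi(L_1)\ge c/m$. ∎

**Proof of Theorem 1.** Given $b$, Lemma 4 allows us to take $L_1$ and $L_2$ within a factor arbitrarily close to one of $(m/(\sigma f(b)A))^2$. Apply Lemma 6 in regime (R1) and Lemma 7 in regime (R2).

If $\kappa<2$, Lemma 4 shows that $m$ times the conditional risk tends to $\sigma^2f(b)^2AB$. Under the assumptions of (ii), Lemma 5 and (7) show that the conditional risk has order $\psi(m^2)$.

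In regime (R1) it remains to integrate over $b$. Lemma 2 allows a choice $L_1\asymp m^2$ uniformly in $b$. So the upper limit in $K$ of the conditional risk is at most $C\psi(m^2)$, uniformly in $b$. Dominated convergence and Fatou's lemma prove (i) and (ii). The lower bounds alone show that, for every uncertainty function and every $h$,
$$\liminf mR(d(H,h))\ge J\Lambda(H,h),\tag{14}$$
where the right side may be infinite.

For (iii), revealing $\theta_0$ at the end of the trial can only reduce the risk, by Jensen's inequality. The lower bound then follows from (5) and the convexity of $(n+1)^{-1/2}$. Under balanced randomization, classify arm $a$ by comparing its sample proportion with that of the control. Integrating Hoeffding's inequality over $\theta_a$ bounds the error probability by
$$CE(1+\min(N_a,N_0))^{-1/2}\le Cm^{-1/2}.$$
The Bayes classifier does at least as well, and $\ell\le Cq$. ∎

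### A.4 The transformed measure

From now on $\ell$ is smooth. Itô's formula gives $d\Phi(U_u)=\varphi(U_u)\,dW_u$. Hence, for bounded stopping times,
$$E\int_0^\eta r_\ell(U_u)\,du=\ell(\Phi(z))-E\,\ell(\Phi(U_\eta))=E\,\mathcal B_\ell(\Phi(U_\eta),\Phi(z)).\tag{15}$$

**Lemma 8.** *The index $g$ is continuous, and $r_\ell\le g\le\max r_\ell$. With $p=\Phi(z)$,*
$$\frac{cq}{1+z^2}\le g(z)\le\frac{C\varphi(z)^2\log(1/q)}q .\tag{16}$$
*Moreover, $g$ is not a multiple of $r_\ell$.*

*Proof.* Letting a deterministic $\eta$ tend to 0 gives $g\ge r_\ell$. The inequality $\eta\le e^\eta-1$ gives $g\le\max r_\ell$.

The function $r_\ell$ is continuous and vanishes at $\pm\infty$, so it has a subadditive modulus of continuity $\omega$. Changing $z$ by $\varepsilon$ changes $U_u$ by $\varepsilon e^{u/2}$, and hence changes $r_\ell(U_u)$ by at most $2e^u\omega(\varepsilon)$. Every ratio in (1) then changes by at most $2\omega(\varepsilon)$, so $g$ is continuous.

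*Upper bound.* By symmetry assume $p\le1/2$. Let $\Psi$ be convex and $C^1$, with $\Psi(p)=\Psi'(p)=0$, with $\Psi''=1$ on $(p/2,3p/2)$ and $\Psi''=0$ elsewhere. Then $\Psi(y)\ge c\min\{(y-p)^2,p|y-p|\}$. Smoothness gives $|\ell'(p)|\le C\log(1/p)$. Treating $|y-p|\le p/2$ and $|y-p|>p/2$ separately, we get
$$\mathcal B_\ell(y,p)\le Cp^{-1}\log(1/p)\,\Psi(y).$$
On $(p/2,3p/2)$ we have $\varphi\circ\Phi^{-1}\le\frac32\varphi(z)$. So Itô's formula gives $E\Psi(\Phi(U_\eta))\le C\varphi(z)^2E\eta$. Now use (15).

*Lower bound.* Take $e^\eta=M(1+z^2)$ with $M\ge2$. Then $U_\eta\sim N(ze^{\eta/2},e^\eta-1)$, and its density at $y$ is at most $(e^\eta-1)^{-1/2}\varphi(z)e^{|y|}$. Since $\varphi(z)\asymp q\sqrt{1+z^2}$, for a large constant $M$ we have
$$E\,\ell(\Phi(U_\eta))\le CM^{-1/2}q\le\ell(p)/2 .$$
Again use (15).

*Non-proportionality.* The functions $g$ and $r_\ell$ have the same positive maximum, so it suffices to find $z$ with $g(z)>r_\ell(z)$. Choose $y_1<y_2$ and $\lambda>0$ with $r_\ell(y_2)-r_\ell(y_1)>\lambda(y_2-y_1)$. Let $z$ minimize $r_\ell(y)-\lambda y$ on $[y_1,y_2]$. Then $z<y_2$, and $r_\ell(y)\ge r_\ell(z)+\lambda(y-z)$ on $[z,y_2]$.

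Let $\eta$ be the exit time of $U$ from $(z-\varepsilon',z+\varepsilon)$, with $\varepsilon'<\varepsilon$ small. It may be used in (1) by monotone convergence. The drift of $U$ is locally bounded, so its expected occupation density is within constant factors of the triangular one for Brownian motion. For sufficiently small $\varepsilon'$, therefore,
$$E\int_0^\eta r_\ell(U_u)\,du\ge(r_\ell(z)+c\varepsilon)E\eta ,$$
with $c$ independent of $\varepsilon$. From any starting point in the interval, $Ee^\eta\le1+C\varepsilon^2$. The Markov property gives
$$E(e^\eta-1)=E\int_0^\eta e^{\eta-u}\,du\le(1+C\varepsilon^2)E\eta .$$
For small $\varepsilon$, the ratio exceeds $r_\ell(z)$. ∎

By (16), $-H_\ell''$ lies between $c/(q\log^2(1/q))$ and $C\log(1/q)/q$. So $H_\ell$ exists and has order at most $\beta$ for every $\beta>1$. Lemma 8 also proves Theorem 2(iii).

### A.5 Comparison with backward induction

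Let $\zeta^\star=\zeta(H_\ell,\infty)$, with constants $A^\star$ and $B^\star$, which are finite by Lemma 4. Put $V=A^\star+B^\star$.

Under $\mathsf E$, the variable $Z_t$ has distribution $t^{-1/2}dz$. Given the path up to $t$, we have $\mu\sim N(Z_t/\sqrt t,1/t)$, so $(Z_{te^u})_{u\ge0}$ is a copy of $U$ started at $Z_t$. Optional stopping for $\ell(\Phi(Z_t))$ applies to positive bounded stopping times: restrict to the event that the earlier time exceeds $t$, and let $t\downarrow0$.

Define
$$v(t,z)=\inf_\eta E\big[\ell(\Phi(U_\eta))+t(e^\eta-1)\big],\qquad V(t)=t^{-1/2}\int v(t,z)\,dz .$$
By (15), $v(t,z)=\ell(\Phi(z))$ exactly when $t\ge g(z)$. It never helps to continue after $te^u$ exceeds $\max r_\ell$, so the horizon is finite.

For a finite-horizon problem with a bounded continuous cost and a continuous value function, the first time at which the value equals the stopping cost is optimal [15, Section 2]. Continuity of $v$ follows from the coupling in Lemma 8. Thus, starting from time $t$, it is optimal to stop at the first $t'\ge t$ with $t'\ge g(Z_{t'})$.

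This time equals $\zeta^\star$ when $t<\zeta^\star$, so Fatou's lemma gives $\liminf_{t\to0}V(t)\ge V$. Conversely, let $\zeta$ be any positive bounded stopping time. Comparing it with $\max(\zeta,t)$ gives $\mathsf E[\ell(\Phi(Z_\zeta))+\zeta]\ge V(t)$. Therefore
$$\lim_{t\to0}V(t)=V=\min_\zeta\mathsf E\big[\ell(\Phi(Z_\zeta))+\zeta\big].\tag{17}$$

**Lemma 9.** *For one arm with known $b$, let $V_L=\inf_\tau E[\ell(p_\tau)+\tau/L]$, where $\tau$ ranges over possibly randomized stopping times. Then $\liminf_{L\to\infty}\sqrt L\,V_L\ge\sigma f(b)V$.*

*Proof.* Fix $t>0$, let $n=\lfloor Lt\rfloor$, and put
$$v_L(z_n)=\inf_{\tau\ge n}E_n[\ell(p_\tau)+(\tau-n)/L].$$
Replacing $\tau$ by $\max(\tau,n)$ shows that $V_L\ge Ev_L(z_n)$.

We claim that $\liminf v_L(z_n)\ge v(t,z)$ whenever $z_n\to z$. Consider the grid $\lfloor L(t+i\varepsilon)\rfloor$, $0\le i\le\varepsilon^{-2}$. A nearly optimal $\tau$ has $E_n(\tau-n)\le CL$, so it exceeds the last grid point with probability at most $C\varepsilon$. Round it up to the grid and truncate it at that point. By optional stopping, this raises the cost by at most $C\varepsilon$ for large $L$.

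By Lemma 1(d) and the central limit theorem, the predictive transition laws of $z_n$ between grid points converge to those of $Z$ whenever the starting points converge. Backward induction over the finite grid shows that the grid values converge to the corresponding values for $Z$. The initial one is at least $v(t,z)$. Letting $\varepsilon\to0$ proves the claim.

The possible values of $z_n$ are spaced $1/(\sigma\sqrt n)$ apart. On bounded sets, each has probability $(1+o(1))f(b)/n$. Fatou's lemma gives $\liminf\sqrt L\,V_L\ge\sigma f(b)V(t)$. Let $t\to0$ and use (17). ∎

**Proof of Theorem 2(i).** Take any design, and reveal $\theta_0=b$ at the end, which can only lower the risk. The $N_a$ are stopping times with sum at most $mK$. So the conditional risk is at least $V_L-m/L$, for every $L$.

Choose $\sqrt L=2m/(\sigma f(b)V)$. By Lemma 9, this bound is at least $(1-o(1))\sigma^2f(b)^2V^2/(4m)$. It depends neither on $K$ nor on the design. Fatou's lemma gives
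$$\liminf mR^\star\ge JV^2/4\ge JA^\star B^\star=J\Lambda^\star .$$
Theorem 1(i), applied to $d(H_\ell,\infty)$ with $\beta=3/2$, gives the matching upper bound.

For the last assertion, write $\zeta_h=\zeta(H_\ell,h)$, with constants $A_h$ and $B_h$, and write $\zeta^\lambda=\zeta(\lambda H_\ell,\infty)$.

If $\lambda<1$, the integral defining $\zeta_h$ is at most $\lambda^h\max g$ at time $\zeta^\lambda$. So $\zeta_h\ge\zeta^\lambda$ for all $h$ beyond a deterministic value. Optional stopping and (9) give $B_h\le\lambda^{-1/2}B^\star$ for such $h$.

If $\lambda>1$, that integral tends to infinity at time $\zeta^\lambda$, so $\limsup_h\zeta_h\le\zeta^\lambda$. By (10), the bound (6) holds for $P_\mu(\zeta_h>t)$ uniformly in $h\ge1$. Reverse Fatou and (9) give $\limsup_hA_h\le\lambda^{1/2}A^\star$.

Letting $\lambda\to1$ from each side gives $\limsup_h\Lambda(H_\ell,h)\le\Lambda^\star$. The inequality $\Lambda(H_\ell,h)\ge\Lambda^\star$ follows from Theorem 1(i) and $R\ge R^\star$. ∎

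**Proof of Theorem 2(ii).** By (14), it suffices to show that $\Lambda(H,h)\le\Lambda^\star$ forces $h=\infty$ and $H\propto H_\ell$.

Use (9) to rescale $H$ so that $A=A^\star$. Then $B\le B^\star$, so $\zeta=\zeta(H,h)$ attains the minimum in (17). It follows that $\zeta\ge g(Z_\zeta)$ almost everywhere, since otherwise continuing optimally from $\zeta$ would strictly lower the cost. Thus $\zeta\ge\zeta^\star$. Since $A=A^\star$, we conclude that $\zeta=\zeta^\star$ holds $P_\mu$-a.s. for almost every $\mu$. Fix such a $\mu$.

As $\varepsilon\to0$, we have $P_\mu(\zeta^\star\le\varepsilon)\to0$ and $Z_\varepsilon\Rightarrow N(0,1)$. For finite $h$, the integral defining $\zeta$, taken up to time $\varepsilon$, also tends to zero. After time $\varepsilon$, the process follows any prescribed continuous path from $Z_\varepsilon$ on a bounded interval, within any tolerance, with positive probability.

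Suppose $h<\infty$, and fix a small $t_1$. By (16), there is a $z_1$ with $g<t_1$ near $z_1$. Consider paths that stay in $[-2,2]$ on $[\varepsilon,t_1]$ and then move to $z_1$ in a very short time. For suitable $t_1$ and $\varepsilon$, with positive probability such a path enters $\{t\ge g(z)\}$ while the integral is still below 1. Then $\zeta^\star<\zeta$, a contradiction.

So $h=\infty$. By continuity, $r_H(Z_\zeta)=\zeta=g(Z_\zeta)$ almost surely. For any open interval, with positive probability $\zeta^\star>\varepsilon$ and $Z$ stays in that interval throughout $[\varepsilon,\max g]$. Hence $Z_\zeta$ has full support. The continuous functions $r_H$ and $g$ therefore coincide, and $H=H_\ell$. ∎
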